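# A Short Proof of the Constant-Factor Approximation for Deadline TSP in (Almost) Quasi-Polytime

Claude

*Autonomous unpublished manuscript*

## Abstract

*Deadline TSP* asks for a rooted path in a metric space that collects as much reward as possible from nodes reached by their deadlines. For $n$-point metrics with integer distances at most $\Delta$, Friggstad and Swamy [7] turned any polytime $\alpha$-approximation for point-to-point (P2P) orienteering into a $3/(1-e^{-1/\alpha})$-approximation for deadline TSP with running time $n^{O(\log n\Delta)}$. This gives a ratio of $7.63+\epsilon$ in symmetric metrics. Their proof solves a configuration LP approximately by the ellipsoid method, rounds the solution randomly, derandomizes the rounding, and covers the outcome by three feasible paths.

We give a short combinatorial proof that needs none of these steps. It builds one path greedily, and its analysis tracks a single number: how far a guessed timetable is ahead of the optimal path. The proof also gives a better ratio. Under the same assumptions, for every fixed $\epsilon>0$, we obtain a $(1+\epsilon)(\alpha+1)$-approximation in time $n^{O(\log n\Delta)}$, and hence a $(3+\epsilon)$-approximation in symmetric metrics. The constant in the exponent depends on $\epsilon$. The same bounds hold when rewards are non-increasing functions of the visiting time, given by value oracles.

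**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Deadline TSP, Orienteering, Regret, Greedy algorithms

## 1 Introduction

In many vehicle-routing problems the vehicle cannot serve everyone, so the clients must be chosen together with the route. *Deadline TSP* is a basic example. A vehicle leaves a root $r$ at time $0$ and moves through a metric space at unit speed. It earns a reward $\pi_v$ if it reaches node $v$ by time $D_v$, and it wants to earn as much as possible. In the easier *point-to-point (P2P) orienteering* problem, the deadlines are replaced by a prescribed destination and one bound on the total length.

P2P orienteering has a polytime $(2+\epsilon)$-approximation in symmetric metrics [3]. Friggstad and Swamy [7] obtained the first constant factor for deadline TSP by reducing it to P2P orienteering. Suppose that there are $n$ nodes, that distances are integers bounded by $\Delta$, and that P2P orienteering has a polytime $\alpha$-approximation. Their main theorem [7, Theorem 3.1] gives two algorithms with running time $n^{O(\log n\Delta)}$. A greedy algorithm has ratio $3(\alpha+1)$, and an LP-based algorithm has the better ratio $3/(1-e^{-1/\alpha})$. With [3], these ratios become $9+\epsilon$ and $7.63+\epsilon$.

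**Our results.** We give an elementary proof of both guarantees. Under the same assumptions, for every fixed integer $m\ge 4$, we achieve the ratio $\frac{m}{m-3}(\alpha+1)$ in time $n^{O(\log n\Delta)}$ (Theorem 3.1). Already for $m=9$ this is at most $3\alpha$, which is below both ratios of [7]. Larger $m$ gives a $(3+\epsilon)$-approximation in symmetric metrics.

The reduction is deterministic, and its proof relies on no outside result. Like the reduction of [7], it also applies to asymmetric metrics (Remark 3.5) and to rewards that decrease with time (Theorem 4.1).

**Our techniques.** We keep the starting point of [7]. The *regret* of a path is its length minus the distance between its ends. The optimal path is cut into $O(\log n\Delta)$ pieces using geometrically growing regret thresholds. The ends of the pieces are guessed, and each piece is replaced by an orienteering solution. A replacement may reach its nodes too late, and time is recovered by skipping other pieces.

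In [7], every replacement may use the full regret threshold of its piece, and two skipped pieces pay for each piece that is kept. This costs a factor of $3$. The LP is then used to reduce the remaining factor $\alpha+1$.

We guess a little more, namely the regret of each piece, rounded to one of $m+1$ values. A replacement is then hardly longer than the piece it replaces. So *time saved once remains available for all later pieces*, and it suffices to skip three pieces out of every $m$. Greedy selection now beats the LP-based bound. The configuration LP, its approximate dual separation, the rounding and the derandomization all become unnecessary, and so does the cover by three paths. What remains is one lemma about cutting a path (Lemma 3.2), followed by a few lines each for feasibility and for the greedy bound.

**Related work.** Regret, also called excess, was introduced for orienteering by Blum et al. [2]. Bansal et al. [1] gave a polytime $O(\log n)$-approximation for deadline TSP, and Chekuri and Pál [5] gave quasi-polytime logarithmic approximations for more general problems. A recent preprint of Zhao and Xiao [9] gives a polytime $O(\sqrt{\log n/\log\log n})$-approximation, even with time windows.

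Apart from [7], the closest work is that of Ren and Salavatipour [8]. Building on [7], they give approximation schemes for deadline TSP with integer distances in metrics of bounded treewidth or bounded doubling dimension. The idea of meeting deadlines by discarding only a small fraction of each portion of the path appears in their work. They implement it using a multi-point generalization of regret and dynamic programs specific to those metrics. Our contribution is the accounting in Lemma 3.2, which uses only ordinary regret and coarsely guessed budgets, and therefore works with a black-box orienteering algorithm in any metric.

The greedy analysis in Lemma 3.4 is the standard one of Chekuri and Kumar [4], also used in [7]. For $\alpha=1$ it goes back to Fisher, Nemhauser and Wolsey [6].

## 2 Preliminaries and notation

Let $V$ be a set of $n\ge2$ nodes that includes the root $r$. The distances $c_{uv}$ are integers in $[0,\Delta]$, where $\Delta\ge1$. They satisfy $c_{vv}=0$ and the triangle inequality. Logarithms are to base $2$, and running times omit a factor polynomial in the input size.

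Paths are simple and may consist of one node, whereas walks may repeat nodes. For a path $P$, we write $c(P)$ for its length and $P_{uv}$ for its portion from $u$ to $v$. A path is *rooted* if it starts at $r$, and then $c_P(v):=c(P_{rv})$ is the *visiting time* of $v\in P$. Deleting nodes other than the first from a walk, or *shortcutting*, never delays the remaining visits.

An instance of deadline TSP specifies a deadline $D_v\ge0$ and a reward $\pi_v\ge0$ for every node. For a path or node set $X$, let $\pi(X):=\sum_{v\in X}\pi_v$. A rooted path $P$ is *feasible* if $c_P(v)\le D_v$ for all $v\in P$. We fix a feasible path $P^*$ of largest reward and let $\mathsf{opt}:=\pi(P^*)$.

**Regret.** The regret of an $s$-$t$ path $Q$ is the nonnegative integer $\mathsf{reg}(Q):=c(Q)-c_{st}$. Every $v\in Q$ satisfies

$$c(Q_{sv})\ \le\ c(Q)-c_{vt}\ =\ c_{st}-c_{vt}+\mathsf{reg}(Q)\ \le\ c_{sv}+\mathsf{reg}(Q). \tag{1}$$

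**Point-to-point (P2P) orienteering.** The input consists of nodes $s$ and $t$, a bound $B\ge c_{st}$, and nonnegative node rewards. An *$\alpha$-approximation algorithm*, where $\alpha\ge1$, returns an $s$-$t$ path of length at most $B$ whose reward is at least $1/\alpha$ times that of any such path. If $s=t$, it returns the one-node path. A fractional bound $B$ can be rounded down without changing the instance.

## 3 Constant-factor approximation for deadline TSP

**Theorem 3.1.** *Let $\mathcal A$ be a polytime $\alpha$-approximation algorithm for P2P orienteering, and let $m\ge4$ be an integer. On an $n$-node instance with integer distances at most $\Delta$, Algorithm 1 takes time $(mn)^{O(m\log n\Delta)}$ and returns a feasible path of reward at least*

$$\frac{1-3/m}{\alpha+1}\cdot\mathsf{opt}.$$

For $m=9$, the running time is $n^{O(\log n\Delta)}$ and the fraction of $\mathsf{opt}$ obtained is at least

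$$\frac{2}{3(\alpha+1)}\ \ge\ \frac1{3\alpha}\ \ge\ \frac{1-e^{-1/\alpha}}{3},$$

since $\alpha\ge1$ and $x\ge1-e^{-x}$. This gives both guarantees of [7, Theorem 3.1]. In symmetric metrics, using the algorithm of [3] as $\mathcal A$, as is done in [7], and taking $m=\Theta(1/\epsilon)$ gives the ratio $3+\epsilon$.

**Overview and intuition.** The algorithm guesses a timetable and fills it in greedily. Define

$$\lambda_i:=2^{\lfloor i/m\rfloor}-1\quad(i\ge0),\qquad K:=m\lceil\log n\Delta\rceil .$$

A *plan* is a sequence of triples $(s_i,t_i,b_i)$ for $i=0,\dots,k$, where $k\le K$, the $s_i$ and $t_i$ are nodes, $s_0=r$, and

$$b_i\in\{h\lambda_i/m:\ h=0,1,\dots,m\}.$$

The plan tells the vehicle to travel from $s_i$ to $t_i$ along some path of regret at most $b_i$, called *leg $i$*, and then to go directly to $s_{i+1}$. Its timetable is

$$\tau_0:=0,\qquad \tau_{i+1}:=\tau_i+c_{s_it_i}+b_i+c_{t_is_{i+1}},\qquad \mathsf{ub}_{i,v}:=\tau_i+c_{s_iv}+b_i .$$

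However the legs are chosen, leg $i$ starts by time $\tau_i$. By (1), it reaches each of its nodes $v$ by time $\mathsf{ub}_{i,v}$. So leg $i$ can safely collect any node with $\mathsf{ub}_{i,v}\le D_v$.

The key lemma, applied to $P^*$, says that some plan makes almost all of the optimal reward safe to collect.

**Lemma 3.2.** *Let $P$ be a rooted path with nonnegative node weights $\pi$. There exist a plan and node-disjoint subpaths $P^0,\dots,P^k$ of $P$ such that:*

*(i) each $P^i$ is an $s_i$-$t_i$ path of regret at most $b_i$;*

*(ii) $\mathsf{ub}_{i,v}\le c_P(v)$ for all $i$ and all $v\in P^i$;*

*(iii) $\sum_i\pi(P^i)\ge(1-3/m)\,\pi(P)$.*

For (ii), it is enough that the timetable be at least $b_i$ ahead of $P$ at $s_i$. We obtain this lead by skipping three out of every $m$ pieces of $P$. Roughly speaking, one skipped piece pays for rounding the budgets, and the other two double the lead so that it keeps pace with $\lambda_i$.

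---

**Algorithm 1** Deadline TSP

**Input:** a deadline-TSP instance, the algorithm $\mathcal A$, and an integer $m\ge4$.

**Output:** a feasible rooted path.

**D1** For every plan, set $S\leftarrow\emptyset$ and do the following.

- **D1.1** For $i=0,\dots,k$, let $N^i:=\{v\in V\setminus S:\ \mathsf{ub}_{i,v}\le D_v\}$. Run $\mathcal A$ from $s_i$ to $t_i$ with length bound $c_{s_it_i}+b_i$, giving reward $\pi_v$ to each $v\in N^i$ and reward $0$ to all other nodes. Call the resulting path $Q^i$, and add the nodes of $S^i:=Q^i\cap N^i$ to $S$.
- **D1.2** Concatenate $Q^0,\dots,Q^k$ into a walk. Shortcut it, keeping only the first occurrence of each node of $S\cup\{r\}$, and record the resulting path.

**D2** Output a recorded path of largest reward.

---

**Analysis.** There are at most $(K+1)\big((m+1)n^2\big)^{K+1}$ plans, and each needs at most $K+1$ calls to $\mathcal A$. This gives the stated running time. We next prove the key lemma.

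**Proof of Lemma 3.2.** *Cutting the path.* Partition the node sequence of $P$ into consecutive nonempty *blocks* $B_0,\dots,B_k$ as follows. Among the prefixes of the remaining sequence that have regret at most $\lambda_i$, let $B_i$ be the one with the most nodes. A single node has regret $0$, so $B_i$ exists. We have $k\le K$ because $\lambda_K\ge n\Delta-1\ge c(P)$.

Let *group $j$* consist of the blocks $B_i$ with $\lfloor i/m\rfloor=j$. Every group but the last has exactly $m$ blocks. In each of these groups, *skip* three blocks of least weight. All other blocks are *kept*.

Let $s_i$ be the first node of $B_i$. Let $P^i:=B_i$ if $B_i$ is kept, and let $P^i$ be the one-node path $s_i$ if $B_i$ is skipped. Let $t_i$ be the last node of $P^i$, and let $b_i$ be the least value in $\{h\lambda_i/m: h=0,\dots,m\}$ that is at least $\mathsf{reg}(P^i)$. This defines a plan satisfying (i). Each group loses at most a $3/m$ fraction of its weight, so (iii) holds.

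*Tracking the lead.* Define the *lead* $\ell_i:=c_P(s_i)-\tau_i$. Then $\ell_0=0$, and for $i<k$,

$$\ell_{i+1}-\ell_i=c(P_{s_is_{i+1}})-\big(c_{s_it_i}+b_i+c_{t_is_{i+1}}\big).$$

- If $B_i$ is kept, then $c(P_{s_is_{i+1}})=c(B_i)+c_{t_is_{i+1}}$. The lead therefore changes by $\mathsf{reg}(B_i)-b_i\ge-\lambda_i/m$.
- If $B_i$ is skipped, then $t_i=s_i$ and $b_i=0$. The lead therefore grows by $\mathsf{reg}(P_{s_is_{i+1}})$. This integer exceeds $\lambda_i$ by the maximality of $B_i$, so it is at least $\lambda_i+1$.

Now fix a block $B_i$, say in group $j$. Each earlier group $g$ has threshold $2^g-1$, so it raises the lead by at least $3\cdot2^g-(2^g-1)\ge2^{g+1}$. The blocks of group $j$ that precede $B_i$ lower the lead by at most $\lambda_i$ in total. Hence

$$\ell_i\ \ge\ \sum_{g=0}^{j-1}2^{g+1}-\lambda_i\ =\ 2\lambda_i-\lambda_i\ \ge\ b_i .$$

In other words, $\tau_i+b_i\le c_P(s_i)$. For $v\in P^i$ we conclude that $\mathsf{ub}_{i,v}\le c_P(s_i)+c_{s_iv}\le c_P(v)$, which is (ii). ∎

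**Lemma 3.3.** *For every plan, the path recorded in step D1.2 is feasible and has reward at least $\pi(S)$.*

**Proof.** The concatenated walk starts at $s_0=r$. Since $c(Q^j)\le c_{s_jt_j}+b_j$ for every $j$, the walk begins $Q^i$ by time $\tau_i$. By (1), it reaches each $v\in S^i$ by time $\mathsf{ub}_{i,v}$, which is at most $D_v$ because $v\in N^i$. Shortcutting retains all of $S$ and delays no visit. ∎

**Lemma 3.4.** *Consider the plan and subpaths that Lemma 3.2 gives for $P^*$. For this plan, the set $S$ at the end of step D1.1 satisfies $(\alpha+1)\,\pi(S)\ge\sum_i\pi(P^i)$.*

**Proof.** By (ii), every $v\in P^i$ has $\mathsf{ub}_{i,v}\le c_{P^*}(v)\le D_v$. Since $S$ only grows, its final value satisfies $P^i\setminus S\subseteq N^i$. By (i), $P^i$ is a solution to the instance given to $\mathcal A$ in iteration $i$, so $\alpha\,\pi(S^i)\ge\pi(P^i\setminus S)$. The sets $S^i$ partition $S$ and the paths $P^i$ are disjoint. Summing over $i$ therefore gives

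$$\alpha\,\pi(S)\ \ge\ \sum_i\pi(P^i\setminus S)\ \ge\ \sum_i\pi(P^i)-\pi(S). \qquad ∎$$

**Finishing the proof of Theorem 3.1.** The output is feasible by Lemma 3.3. The algorithm tries the plan of Lemma 3.4. By that lemma and Lemma 3.2 (iii), the path recorded for this plan has reward at least $(1-3/m)\,\mathsf{opt}/(\alpha+1)$. ∎

**Remark 3.5.** No step uses $c_{uv}=c_{vu}$. Theorem 3.1 therefore holds in asymmetric metrics, provided that $\mathcal A$ is an $\alpha$-approximation in such metrics.

## 4 Extension to monotone-reward TSP

In *monotone-reward TSP* [7], each node $v$ has a non-increasing function $\pi_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, accessed through a value oracle. A rooted path $P$ earns $\sum_{v\in P}\pi_v(c_P(v))$. Lemma 3.2 does not mention deadlines, so only the greedy step needs to change.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, the same running time and approximation ratio can be achieved for monotone-reward TSP with value oracles.*

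**Proof.** For each plan, replace the set $S$ by a *credit* $y_v$ for each node, initially $0$. In iteration $i$, call $\mathcal A$ with the same ends and length bound as before, and with rewards $\max\{0,\pi_v(\mathsf{ub}_{i,v})-y_v\}$. For each $v\in Q^i$, add this reward to $y_v$. Finally, concatenate the legs and keep the first occurrence of every node.

From now on, $y_v$ denotes the final credit, and $Y:=\sum_vy_v$. A positive $y_v$ equals $\pi_v(\mathsf{ub}_{i,v})$ for some $i$ with $v\in Q^i$. As in Lemma 3.3, the recorded path reaches $v$ by time $\mathsf{ub}_{i,v}$. It therefore earns at least $Y$.

Let $P^*$ be an optimal path for this problem, with reward $\mathsf{opt}$. Apply Lemma 3.2 to $P^*$ with the weights $w_v:=\pi_v(c_{P^*}(v))$, and consider the resulting plan. By (ii), and because credits only grow, each $v\in P^i$ has reward at least $w_v-y_v$ in iteration $i$. By (i), this iteration raises the total credit by at least $\frac1\alpha\sum_{v\in P^i}(w_v-y_v)$. Summing over the disjoint paths $P^i$ and using (iii) gives $\alpha Y\ge(1-3/m)\,\mathsf{opt}-Y$, as required. ∎
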